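# A tight ETH lower bound for minimizing maximal regret in the integer transportation problem with interval costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the minimax regret transportation problem with interval costs, $n$ suppliers, $n$ customers and integral shipments. If no supply or demand exceeds $d\le n$, then exhaustive search solves it in $2^{O(nd\log(2n/d))}$ arithmetic operations. It is proved that, under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. The bound holds for every polynomial-time computable $d=d(n)$ with $2\le d(n)\le n$ and $d(n+1)\le 2d(n)$, even when the costs are polynomially bounded. In particular, under ETH the optimal exponent is $\Theta(n\log n)$ for $d=2$ and $\Theta(n^2)$ for $d=n$. The condition $d\ge2$ is necessary, because the case $d=1$, the assignment problem, can be solved in time $4^n$ times a polynomial.

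*Keywords:* Robust optimization; Minimax regret; Transportation problem; Interval data; Exponential Time Hypothesis

## 1 Introduction

The *transportation problem* asks for the cheapest way of moving goods from suppliers to customers. When every supplier holds one unit and every customer needs one, it becomes the *assignment problem*. Both are network flow problems, and the same polynomial algorithms solve them [2]. If the unit costs are only known to lie in intervals, one may look for a solution of smallest *maximal regret*, that is, one whose largest possible loss against the optimum is minimal.

Kasperski and Zieliński [9] proved that the resulting robust linear sum assignment problem (*RLSA*) is NP-hard and gave a mixed integer model for it. They also formulated the robust linear sum transportation problem (*RLST*), which is NP-hard because it contains *RLSA*. Strong NP-hardness of *RLSA* was proved in [3], and exact algorithms were tested in [14]. The midpoint scenario gives a 2-approximation [5, 10], while ratios below $4/3$ are hard to achieve for *RLSA* under the Unique Games Conjecture [11]. General linear programs are treated in [4, 11].

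The reduction in [11] turns a vertex cover instance on $k$ vertices into an instance of *RLSA* with $n=2k$. Under ETH it therefore excludes time $2^{o(n)}$ for both problems. To our knowledge, no stronger bound in terms of $n$ was known for *RLST*.

We show that *RLST* with integral shipments is much harder than its special case. Under ETH, as soon as supplies and demands may equal 2, enumerating all solutions is optimal up to the constant in the exponent. The table lists some cases, with polynomial factors omitted.

| Largest supply or demand | Optimal running time under ETH |
|---|---|
| $1$ | $2^{\Theta(n)}$ |
| $2$, or any larger constant | $2^{\Theta(n\log n)}$ |
| $\lceil\sqrt n\,\rceil$ | $2^{\Theta(n^{3/2}\log n)}$ |
| $n$ | $2^{\Theta(n^2)}$ |

Few problems on $n$-vertex graphs are known to need time $2^{\Omega(n^2)}$ under ETH. List edge coloring is one of them [12].

The proof uses three earlier ideas. Hitting sets in a grid, and hashing to bring a solution into permutation form, come from Lokshtanov, Marx and Saurabh [13]. Testing equalities by expanding a sum of squares is used, for example, in [1]. Hardness through arcs that must carry equal flows goes back to Sahni [15]. Our task is to make a network with only $O(n)$ nodes store a formula with up to order $n^2$ clauses, store a truth assignment, and check one against the other.

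Section 2 defines the problem. Section 3 gives the upper bounds, and Section 4 proves the lower bound.

## 2 Problem formulation

There are $n$ suppliers and $n$ customers. Their supplies and demands, together called *amounts*, are positive integers. The total supply and the total demand both equal $N$. A *plan* $X=(x_e)$ assigns a nonnegative integer to each supplier–customer pair $e$ so that all amounts are met exactly. With this integrality requirement, *RLSA* is the case in which all amounts equal 1.

Each pair $e$ has an interval $[\underline c_e,\overline c_e]$ with integer bounds. A *scenario* $S$ selects a cost $c_e^S$ from each interval. Let $F(X,S)=\sum_e c^S_ex_e$. The *maximal regret* of $X$ is

$$Z(X)=\max_S\max_Y\{F(X,S)-F(Y,S)\},$$

where $Y$ ranges over all plans. The problem *RLST* is to minimize $Z(X)$. Logarithms are binary, and we write

$$\Lambda(n,d)=nd\log(2n/d).$$

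**Proposition 1.** *For every plan $X$ we have $Z(X)=\sum_e\overline c_ex_e-\min_Y\Phi_X(Y)$, where*

$$\Phi_X(Y)=\sum_e\big(\overline c_e\min\{x_e,y_e\}+\underline c_e\,(y_e-x_e)^+\big). \tag{1}$$

*Proof.* For fixed $Y$, the largest value of $c_e^S(x_e-y_e)$ is $\overline c_e(x_e-y_e)^+-\underline c_e(y_e-x_e)^+$. Substitute $(x_e-y_e)^+=x_e-\min\{x_e,y_e\}$ and sum over $e$. □

Thus the alternative plan $Y$ pays the upper cost for its first $x_e$ units on $e$ and the lower cost for the rest.

## 3 Upper bounds on the running time

**Proposition 2.** *If all amounts are at most $d\le n$, then RLST can be solved in $2^{O(\Lambda(n,d))}$ arithmetic operations.*

*Proof.* A supplier can distribute its goods in at most $\binom{n+d}{d}\le(2\mathrm en/d)^d$ ways, so there are $2^{O(\Lambda(n,d))}$ plans. Evaluate (1) for all pairs of plans. □

For $d=1$ enumeration is not optimal.

**Proposition 3.** *RLSA can be solved in time $4^n$ times a polynomial in the input length.*

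*Proof.* Let $U$ consist of equally many suppliers and customers. Define $H(U)$ as the minimum of $\sum_e(\underline c_ep_e+\overline c_eq_e)$ over all $0\le p\le1$ and $q\ge0$ such that $p+q$ has degree 2 at the nodes of $U$ and degree 1 elsewhere. Write $U_B$ for the set of nodes covered by a matching $B$. We claim that every assignment $A$ satisfies

$$Z(A)=\min_{B\subseteq A}\{\overline c(A)+\underline c(B)-H(U_B)\}. \tag{2}$$

Let $c^A$ equal $\overline c$ on $A$ and $\underline c$ elsewhere. Let $A^*$ be an optimal assignment under $c^A$, of cost $F^*$. Proposition 1 gives $Z(A)=\overline c(A)-F^*$. For $B\subseteq A$, take $p$ and $q$ to be the indicators of $B\cup A^*$ and $B\cap A^*$. This shows that $H(U_B)\le\underline c(B)+F^*$.

Next take an optimal dual solution $\pi$ under $c^A$, and put $\pi(e)=\pi_i+\pi_j$ for $e=(i,j)$. Then $\pi(e)\le c_e^A$ and $\sum_v\pi_v=F^*$. The set $B=\{e:\pi(e)>\underline c_e\}$ is contained in $A$. Every $(p,q)$ feasible for $H(U_B)$ has cost

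$$F^*+\sum_{e\in B}\pi(e)+\sum_e(\underline c_e-\pi(e))p_e+\sum_e(\overline c_e-\pi(e))q_e\ \ge\ F^*+\underline c(B).$$

This proves (2).

It now suffices to try all sets $U$, of which there are at most $4^n$. For each we compute $H(U)$, a cheapest assignment on $U$ under $\underline c+\overline c$, and a cheapest assignment on the remaining nodes under $\overline c$. □

*Remark.* The function $\Phi_X$ is separable and concave. Hence the send-and-split method [6] computes $Z(X)$ and a worst case scenario in time $2^{O(n)}$ times a polynomial, for arbitrary amounts. If goods are divisible, the ellipsoid method [7] then minimizes the convex function $Z$ within the same bound. So integrality of the plans is essential in what follows.

## 4 The computational complexity of *RLST*

The problem Decision-*RLST* is the following.

INPUT: An instance of *RLST* and an integer $D$.

QUESTION: Does some plan $X$ satisfy $Z(X)\le D$?

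By the sparsification lemma [8], ETH implies that, for some $\delta\in(0,1]$, satisfiability of 3-CNF formulas with at most $k$ variables and at most $k$ clauses cannot be decided in time $O(2^{\delta k})$.

**Theorem 1.** *Assume ETH. There are constants $\gamma,c>0$ with the following property. Let $d(n)$ be an integer function, computable in time polynomial in $n$, with $2\le d(n)\le n$ and $d(n+1)\le2d(n)$ for all $n\ge2$. Then no algorithm solves Decision-RLST in time $O(2^{\gamma\Lambda(n,d(n))})$, even if all amounts are at most $d(n)$ and both $D$ and all interval bounds lie in $\{0,\dots,n^c\}$.*

In the reduction, the plan $X$ encodes a truth assignment and the costs store the formula. The plan $Y$ tries to look up a clause and show that $X$ violates it.

### 4.1 An auxiliary satisfiability problem

Fix $d\ge2$ and $L=2^\lambda$ with $\lambda\ge1$, and put $\mu=d^2L\lambda$. A *board* is a matrix with rows $(r,i)$ and columns $(s,j)$, where $1\le r,s\le d$, $0\le i<L$ and $0\le j<2L$. A *line* is a row or a column. The cells with given $r$ and $s$ form a *block*.

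A *register* $(r,s,g)$, where $0\le g<L$, consists of $L$ cells on one diagonal of a block. Its cell number $i$ is

$$\big((r,i),(s,i+g)\big),\qquad 0\le i<L.$$

Distinct registers are disjoint. A register holds a value in $\{0,\dots,L-1\}$, whose $\lambda$ bits are regarded as Boolean variables. The value $i$ is indicated by a token on cell number $i$. The problem DIAGONAL-SAT is defined as follows.

INPUT: Three boards, a set $\mathcal R$ of registers on them, and a CNF formula $\varphi$ over the bits of these registers. The formula has at most $\mu$ clauses, each with at most one literal from each board.

QUESTION: Are there values of the registers that satisfy $\varphi$ and put at most $d$ tokens in every line?

**Lemma 1.** *For every $\eta\in(0,1]$ there is $\varepsilon>0$ with the following property. Given $d$, $L$ and a 3-CNF formula $\psi$ with at most $k\le\varepsilon\mu/2$ variables and at most $k$ clauses, one can list at most $L^32^{\eta k}$ instances of DIAGONAL-SAT, each in time polynomial in $dL$, such that $\psi$ is satisfiable if and only if some listed instance has answer "yes".*

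*Proof.* Choose a rational $0<\varepsilon\le1/2$ with $3(H_2(\varepsilon)+\varepsilon)\le\eta$, where $H_2$ is the binary entropy function.

Replace each variable $x$ by three copies and add the implications $x^1\to x^2\to x^3\to x^1$. In the $\ell$th literal of each original clause use copy $\ell$. There are now at most $4k\le\mu$ clauses. Store the $\ell$th copies in $\lceil k/\lambda\rceil$ registers of board $\ell$, using only registers with $g<\lceil\varepsilon L/2\rceil$. There are enough of these, since $k/\lambda\le\varepsilon d^2L/2$. Let $\mathcal R_0$ be the set of registers used.

Identify $\lambda$-bit strings with elements of the field $\mathbb F_L$. We list one instance for each way of carrying out the following two steps.

1. Choose $\alpha,\beta\in\mathbb F_L$. For each register $(r,s,g)$, negate throughout the formula those of its variables at which $\alpha g+\beta$ has a one.
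2. Choose at most $\varepsilon|\mathcal R_0|$ registers and values for them. Substitute these values into the formula and remove these registers.

As $\lambda|\mathcal R_0|\le3(k+\lambda)$, the number of instances is at most

$$L^2\,2^{(H_2(\varepsilon)+\varepsilon)\lambda|\mathcal R_0|}\le L^32^{\eta k}.$$

If one of them has answer "yes", then $\psi$ is satisfiable.

Conversely, fix satisfying values and choose $\alpha,\beta$ uniformly at random. Adding $\alpha g+\beta$ to the value of each register gives values that satisfy the formula of step 1. Two registers in one block have different $g$, so their new values are independent and uniform. Their tokens therefore share a line with probability at most $2/L$.

Each register has fewer than $\varepsilon L/2$ others in its block. Hence, for some $\alpha,\beta$, at most $\varepsilon|\mathcal R_0|$ tokens share a line with another token of the same block. Remove their registers in step 2, substituting their values. Every line meets $d$ blocks and now has at most one token in each. □

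We next restate DIAGONAL-SAT as a hitting problem. An *item* is a register, or a clause with at most one literal from each board. The *items of the instance* are the registers in $\mathcal R$ and the clauses of $\varphi$. With each item we associate sets of cells, called *probes*.

- The only probe of a register is the set of its cells.
- Let $C$ be a clause. A triple of values $(v_1,v_2,v_3)$ *falsifies* $C$ if, for each $\ell$, the literal of $C$ on board $\ell$ (if any) is false when its register holds $v_\ell$. Each such triple gives a probe. It consists of all cells of the registers occurring in $C$, except cell number $v_\ell$ on board $\ell$.

A *placement* puts exactly $|\mathcal R|$ tokens on cells of the boards, with at most $d$ in each line. A cell may receive several tokens. A placement always exists: for each register $(r,s,g)\in\mathcal R$, put a token on the cell $((r,g),(s,g))$ of its board.

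**Property 1.** *The answer is "yes" if and only if some placement has a token in every probe of every item of the instance.*

*Proof.* The registers are disjoint. So a placement meets all registers of $\mathcal R$ exactly when it has one token in each and none elsewhere, and it then indicates a value for each. It misses the probe given by $C$ and $(v_1,v_2,v_3)$ exactly when the registers occurring in $C$ hold these falsifying values. □

### 4.2 Storing the formula in the costs

The instance has at most $\mu+3d^2L\le4\mu$ items, but we can afford only $O(dL)$ nodes. We therefore store the items in weights attached to cells.

Put $b=\lfloor\log d\rfloor$, $\Delta=2^b-1$ and $Q=\lceil2\sqrt\mu\,\rceil$, so that $1\le\Delta\le d-1$. Encode every possible item by a string of fixed length $O(\log(dL))$. The string starts with a one and lists the item's type, registers, bit positions and signs. Cut it into $J$ digits of $b$ bits each. Then $J=O(\lambda)$, and so

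$$QJ=O(d\sqrt L\,\lambda^{3/2})=O(dL). \tag{3}$$

Assign the items of the instance to distinct pairs $(p,q)\in\{1,\dots,Q\}^2$. Let $T_1(p,q),\dots,T_J(p,q)$ be the digits of the item stored at $(p,q)$. For an unused pair all digits are zero.

We add $J+1$ matrices, called *tables* and numbered $0,\dots,J$. Each has rows and columns $0,\dots,Q$ and contains all cells except $(0,0)$. The cells receive the following *weights*.

- Table cells in row 0 or column 0 have weight 0.
- For $p,q\ge1$, cell $(p,q)$ has weight $-2T_h(p,q)$ in table $h\ge1$, and weight $\sum_{h=1}^JT_h(p,q)^2$ in table 0.
- Board cell $((r,i),(s,j))$ has weight $(j-i)^2$.

A *test* $\tau$ consists of a pair $(p,q)\in\{1,\dots,Q\}^2$, digits $t_1,\dots,t_J$ encoding some item, and a triple of values. If the item is a clause, the triple must falsify it. The item need not belong to the instance. A test thus determines a probe $\Sigma(\tau)$. Put $t_0=1$.

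The test prescribes a *load* for every line of the boards and tables.

- In table $h$, row $p$ and column $q$ have load $\Delta$, while row 0 and column 0 have load $\Delta-t_h$.
- On the boards, the lines meeting $\Sigma(\tau)$ have load 1.
- All other lines have load 0.

A *filling* of $\tau$ puts a nonnegative integer number of units on each cell so that every line sums to its load. Its *cost* is the total weight of these units plus the offset

$$f(\tau)=\sum_{h=1}^Jt_h^2-\operatorname{weight}(\Sigma(\tau))-1.$$

**Property 2.** *A filling of $\tau$ has negative cost if and only if $t_1,\dots,t_J$ encode the item stored at $(p,q)$ and the filling occupies exactly $\Sigma(\tau)$ on the boards. Every probe of an item of the instance arises from such a filling.*

*Proof.* In table $h$ the cell $(0,0)$ is absent. So the only way to meet the loads is to put $\Delta-t_h$ units on each of $(0,q)$ and $(p,0)$, and $t_h$ units on $(p,q)$.

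Suppose that the probe has $u$ cells on some board, in the register $(r,s,g)$. The filling matches the $u$ rows of these cells to their $u$ columns. The sum of $j-i$ over its units is therefore $ug$, which gives $\sum(j-i)^2-ug^2=\sum(j-i-g)^2$.

Consequently, the cost of the filling is

$$-1+\sum_{h=1}^J\big(t_h-T_h(p,q)\big)^2+\sum_{\text{units on boards}}(j-i-g)^2,$$

where $g$ refers to the board of the unit. This is negative exactly when all the squares vanish. No encoding is zero, so the pair $(p,q)$ is then in use. For the last assertion, take the pair and the digits of the given item, and put one unit on each cell of the given probe. □

We now describe all tests by a small system of equations. A *term* is an expression $az$, where $z$ is a 0–1 variable and $a$ is an integer with $1\le a\le\Delta$.

**Property 3.** *One can construct in polynomial time a system of equations whose two sides are sums of 0–1 variables, a sum of terms for every line, and integers $f_z$ of absolute value $(dL)^{O(1)}$, such that:*

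1. *there are $O(dL)$ terms in total, counting those in the equations, and every variable occurs in an equation;*
2. *the nonzero 0–1 solutions correspond to the tests, and in these solutions each side of each equation is at most 1;*
3. *in the solution for $\tau$, the sum for each line equals its load, and $\sum_zf_zz=f(\tau)$.*

*Proof.* We first build a circuit of binary gates. Its input is a string of $O(\log(dL))$ bits. With $(\log(dL))^{O(1)}$ gates it checks that the string is a test, and computes the numbers $\Delta-t_h$ in binary and $f(\tau)$ in two's complement.

A decoder with $u$ outputs has $O(u)$ gates, so the indicator vectors of $p$ and $q$ take $O(Q)$ gates. On each board, the indices $i$ used by the probe form an interval with at most one element removed, and so do the indices $j$. Decoders and prefix disjunctions give the indicator vectors of these two sets, and of $r$ and $s$, with $O(d+L)$ gates. One more conjunction per board line gives its load.

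Regard the wires as variables. A board line needs one term, with coefficient 1. A table line with positive index needs one term, with coefficient $\Delta$. A table line with index 0 needs $b$ terms, with coefficients $1,2,\dots,2^{b-1}$. The two's complement representation defines the $f_z$, which are zero for all other variables. By (3), there are $O(dL)$ gates and terms.

Introduce a variable $z_0$. For each input wire $z$, add a variable $z'$ and the equation $z+z'=z_0$. For each gate $z=G(x,y)$, add four variables and the equations

$$m_{00}+m_{01}+m_{10}+m_{11}=z_0,\quad m_{10}+m_{11}=x,\quad m_{01}+m_{11}=y,\quad \sum_{G(i,j)=1}m_{ij}=z.$$

Finally, equate $z_0$ with the wire that says that the input is a test. If $z_0=0$, all variables vanish. If $z_0=1$, the solutions are exactly the computations of the circuit on tests. □

### 4.3 The reduction to Decision-*RLST*

**Lemma 2.** *There is a constant $c_0\ge1$ with the following property. Given an instance of DIAGONAL-SAT and $n\ge c_0dL$, one can construct in time polynomial in $n$ an equivalent instance of Decision-RLST. It has $n$ suppliers and $n$ customers, its amounts are at most $d$, and its numbers are nonnegative integers bounded by $n^{O(1)}$.*

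*Proof.* We construct a directed network with node capacities. It has five parts.

(a) *Lines.* Each line of a board or table is a node of capacity $d$. Each cell is an arc from its row to its column.

(b) *Terms.* Each occurrence of a term $az$ in Property 3 receives three nodes: an *entry* of capacity $a$, a *link* of capacity 1, and a *switch* of capacity $a+1\le d$. Arcs lead from the entry and from the link to the switch. Order the terms of each variable cyclically, and add an arc from each switch to the link of the next term.

(c) *Equations.* Each equation receives two nodes $u,u'$ of capacity 1. For a term on its left side, add arcs from $u$ to the entry and from the switch to $u'$. For a term on its right side, add arcs from $u'$ to the entry and from the switch to $u$.

(d) *Loads.* For a term of a row, add an arc from its switch to the row. For a term of a column, add an arc from the column to its entry. Add an arc from the switch of every column term to the entry of every row term.

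(e) *Anchors.* Each switch receives its own *anchor*, a node of capacity 1 joined to it by arcs in both directions. There are also $\lceil|\mathcal R|/d\rceil\le3dL$ further anchors, whose capacities are at most $d$ and sum to $|\mathcal R|$. Each of these has arcs to all board rows and from all board columns.

The network has at most $c_0dL$ nodes for a suitable constant $c_0$. Add isolated nodes of capacity 1 until there are $n$.

A node $v$ of capacity $\kappa$ becomes a supplier $v^+$ and a customer $v^-$, both with amount $\kappa$. An arc from $v$ to $w$ becomes the pair $(v^+,w^-)$. We call $(v^+,v^-)$ the *loop* of $v$. A plan that uses only arcs and loops is an integral circulation in the network, with the unused capacity of each node placed on its loop.

Let $\omega\ge1$ be the largest absolute value of a weight or a coefficient $f_z$. Recall that $N$ is the total supply. Put

$$K=N\omega,\qquad D=K\Big(3|\mathcal R|+\sum_{\text{switches}}(\kappa+1)\Big),\qquad M=D+2NdK+1,$$

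where $\kappa$ is the capacity of the switch. The intervals are as follows.

| Pair | Interval |
|---|---|
| loop of a switch of capacity $\kappa$ | $[-(\kappa-1)K,\ K]$ |
| loop of an anchor | $[0,M]$ |
| any other loop | $[0,0]$ |
| board cell of weight $w$ | $[w,K]$ |
| table cell of weight $w$ | $[w,M]$ |
| one chosen link-to-switch arc of each variable $z$ | $[f_z,M]$ |
| any other arc of (b), (c) or (d) | $[0,M]$ |
| arc of (e) | $[K,K]$ |
| pair that is neither an arc nor a loop | $[K,M]$ |

All lower bounds have absolute value at most $dK$. Every plan ships $N$ units, so adding $dK$ to all bounds makes them nonnegative and changes no regret. We analyse the unshifted instance.

Call a plan *regular* if it uses no pair with upper bound $M$.

**Property 4.** *A regular plan $X$ has $\kappa-1$ units on the loop of each switch of capacity $\kappa$, its units on the board cells form a placement, and $\sum_e\overline c_ex_e=D$. Every placement arises from a regular plan. Every plan $X$ that is not regular has $Z(X)>D$.*

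To see this, note that a regular plan uses no arcs other than board cells and the arcs of (e). It avoids the loops of the anchors, so it saturates all anchors. Hence exactly one unit passes through each switch, and exactly $|\mathcal R|$ units cross the boards, at most $d$ through each line. Conversely, any placement can be completed through the anchors. A switch contributes $(\kappa-1)K+2K$ to the upper cost and a token contributes $3K$, which gives $D$ in total.

Now let $X$ use a pair $e$ with upper bound $M$. Since a placement exists, there is a regular plan $X_0$, and it avoids $e$. Compare $X$ with $X_0$ in the scenario with cost $M$ on $e$ and lower costs elsewhere. This gives $Z(X)\ge M-2NdK>D$ and proves Property 4.

Fix a regular plan $X$ and regard its units on board cells as tokens. Call a plan $Y$ *clean* if it meets two conditions:

- the loop of every switch is either empty or full;
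- $Y$ uses only loops and arcs of (a)–(d), and it avoids all cells with tokens.

**Property 5.** *If $Y$ is not clean, then $\Phi_X(Y)\ge0$. If $Y$ is clean, then $\Phi_X(Y)$ is the cost of its flow on the arcs at their lower bounds.*

Indeed, consider the loop of a switch, on which $X$ has $\kappa-1$ units. If $Y$ has $y$ units there, the contribution to (1) is $Ky$ for $y\le\kappa-1$, and it is $K(\kappa-1)-(\kappa-1)K=0$ for $y=\kappa$. All other loops contribute 0.

An arc of (e), a cell with a token, or a pair that is neither an arc nor a loop contributes 0 if $Y$ avoids it, and at least $K$ otherwise. Every remaining arc has $x_e=0$ and contributes $\underline c_ey_e$. These last contributions sum to at least $-N\omega=-K$. Property 5 follows.

**Property 6.** *A clean plan $Y$ is either the zero circulation, with $\Phi_X(Y)=0$, or restricts on the cells to a filling of some test, of cost $\Phi_X(Y)$. Every filling that avoids the tokens arises in this way.*

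Let $Y$ be clean. Each switch is either saturated or carries no flow. A saturated switch receives its $a+1$ units from its entry and its link, so both are saturated. The link can receive flow only from the preceding switch of the same variable, which must then be saturated too. Thus the switches of a variable $z$ are all saturated or all idle. Set $z=1$ in the first case and $z=0$ in the second.

The entry and the link of an idle switch carry no flow, since their only outgoing arcs lead to that switch. So, for each term $az$, exactly $az$ units arrive at its entry. Exactly $az$ units leave its switch on arcs other than the one to the next link.

Flow conservation at the nodes of (c) now gives the equations of Property 3. If all variables vanish, $Y$ is the zero circulation. Otherwise they describe a test $\tau$, and conservation at the lines says that the flow on the cells is a filling of $\tau$. The chosen link-to-switch arcs contribute $\sum_zf_zz=f(\tau)$. By Property 5, $\Phi_X(Y)$ equals the cost of the filling.

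Conversely, take a filling that avoids the tokens, and saturate the entries, links and switches of the variables that equal 1 for its test. Each side of each equation is at most 1, so the capacities in (c) suffice. All loads are at most $d$. The total row load equals the total column load, so the arcs from column terms to row terms can close the circulation. This proves Property 6.

The zero circulation is clean, so $\min_Y\Phi_X(Y)\le0$. By Proposition 1 and Property 4, a regular plan $X$ has $Z(X)\le D$ exactly when no plan $Y$ has $\Phi_X(Y)<0$. By Properties 5 and 6, this means that no filling of negative cost avoids the tokens. By Property 2, it means that the tokens meet every probe of every item of the instance. We can now prove the equivalence.

$\Longrightarrow$ If the DIAGONAL-SAT instance has answer "yes", Property 1 gives a placement that meets all these probes. The corresponding regular plan has $Z(X)\le D$.

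$\Longleftarrow$ If $Z(X)\le D$, then $X$ is regular by Property 4. Its placement meets all these probes, so the answer is "yes" by Property 1. □

### 4.4 Proof of Theorem 1

Write $d=d(n)$ and $\Lambda_n=\Lambda(n,d(n))$. For $n\ge4c_0$ put $d'=\min\{d,\lfloor n/(2c_0)\rfloor\}$, and let $L=2^\lambda$ be the largest power of two with $c_0d'L\le n$. Then $d'\ge2$, $\lambda\ge1$, and

$$d'\ge\frac d{4c_0},\qquad d'L>\frac n{2c_0},\qquad \lambda\big(1+\log(4c_0)\big)\ge\lambda+\log(4c_0)>\log\frac{2n}d.$$

Hence $\mu=d'^2L\lambda\ge c_1\Lambda_n$ for an absolute constant $c_1>0$.

We also have $\Lambda_n\le8\Lambda_{n-1}$. To check this, let $u=d(n)$ and $v=d(n-1)$. If $v\le u\le2v$, then $u\log(2n/u)\le2v\log(2n/v)$. If $u<v$, the same inequality follows from $u\log(v/u)\le v$ and $\log(2n/v)\ge1$. Replacing $n$ by $n-1$ loses a factor of at most 2 in the logarithm and at most 2 in the leading factor.

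Apply Lemma 1 with $\eta=\delta/4$ to obtain $\varepsilon$. Put $\gamma=\delta\varepsilon c_1/64$, and let $c$ be the exponent in the bound of Lemma 2. Suppose that an algorithm with the running time stated in the theorem exists.

Let $\psi$ be a 3-CNF formula with at most $k$ variables and at most $k$ clauses, where $k$ is large. Find the least $n\ge4c_0$ with $\varepsilon c_1\Lambda_n/2\ge k$. Since $\Lambda_n\ge n$, we have $n=O(k)$. By minimality, $\Lambda_n\le16k/(\varepsilon c_1)$.

Lemma 1, with parameters $d'$ and $L$, produces $2^{\delta k/4}k^{O(1)}$ instances of DIAGONAL-SAT. Convert each by Lemma 2 and solve it in time $O(2^{\gamma\Lambda_n})=O(2^{\delta k/4})$. This decides $\psi$ in time $2^{\delta k/2}k^{O(1)}$, which contradicts the choice of $\delta$. □

Theorem 1 also limits any extension of the mixed integer approach of [9] to *RLST*.

**Corollary 1.** *Under the assumptions of Theorem 1, no algorithm with running time $2^{o(\Lambda_n)}$ converts every instance described there into a linear model with continuous variables and $o(\Lambda_n)$ binary variables whose optimal value is $\min_XZ(X)$.*

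*Proof.* Solving one linear program for each setting of the binary variables would take time $2^{o(\Lambda_n)}$. □

## 5 Conclusions

Under ETH, the optimal exponent for *RLST* with integral shipments, $n$ suppliers, $n$ customers and amounts at most $d$ is $\Theta(nd\log(2n/d))$, for all the functions $2\le d(n)\le n$ covered by Theorem 1. The assignment problem admits a linear exponent, so this bound could not have been obtained through that special case. The difference comes from pairs that a plan uses only partly. On such a pair the function (1) can force the alternative plan to ship everything or nothing, and amounts equal to 2 already allow this.

Two cases remain open. For amounts much larger than $n$, the lower bound $2^{\Omega(n^2)}$ still holds, but enumeration no longer matches it. For $m$ suppliers and $n\gg m$ customers, we do not know whether time $2^{\Omega(mn)}$ is necessary.
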